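# Asymptotically Optimal Knockoffs under Arbitrary Dependence via Sequential Masked Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spector and Fithian showed that masked likelihood ratio (MLR) statistics asymptotically make at least as many discoveries as any other knockoff feature statistic. Their theorem assumes that the analyst's Bayesian model is correct and that the signs of the statistics are locally dependent. We introduce sequential MLR (SMLR) statistics, which unmask features as the analysis proceeds, and a filter for them with finite-sample frequentist error control. We prove a finite-sample power guarantee with no condition on dependence, sparsity or dimension. If some feature statistic makes $r$ expected discoveries under the true law, the SMLR filter loses at most order $\sqrt{r(\kappa+\log r)}$ of them. Here $\kappa$ is a Kullback–Leibler measure of misspecification, and the dependence on $\kappa$ is sharp. The filter also asymptotically matches every adaptive knockoff procedure. The gain can be large: in one Gaussian linear model its power tends to one, while that of every feature statistic tends to zero.

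## 1 Introduction

Suppose we observe features $\mathbf X\in\mathbb R^{n\times p}$ and a response $\mathbf Y\in\mathbb R^n$, and wish to select relevant features while controlling the false discovery rate (FDR). Knockoff methods (Barber and Candès, 2015; Candès et al., 2018) let each feature compete with a synthetic copy, and count the copies' wins to estimate the number of false discoveries. Almost any way of scoring the competition is valid, so it is natural to ask which is most powerful.

Spector and Fithian (2022), henceforth SF, answer this question under a dependence condition. They ask what happens when the condition fails, and they point out that their guarantee covers only the analyst's own model. This paper removes the dependence condition, allows the model to be wrong, and enlarges the class of competitors.

### 1.1 Review of knockoffs

Let $\widetilde{\mathbf X}$ be knockoffs. The *masked data* are

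$$
D=\begin{cases}(\mathbf Y,\{\mathbf X_j,\widetilde{\mathbf X}_j\}_{j=1}^p)&\text{for model-X knockoffs,}\\ (\mathbf X,\widetilde{\mathbf X},\{\mathbf X_j^T\mathbf Y,\widetilde{\mathbf X}_j^T\mathbf Y\}_{j=1}^p)&\text{for fixed-X knockoffs,}\end{cases}
$$

where the pairs are unordered. We allow $D$ to contain independent noise as well. Put $\sigma_j=1$ if the original is the lexicographically larger member of pair $j$, and $\sigma_j=-1$ if it is the smaller. Ties are decided by independent fair coins.

Let $\mathcal H_0$ and $\mathcal H_1$ be the sets of nulls and non-nulls. Swapping null features with their knockoffs preserves the law of the data (of $[\mathbf X,\widetilde{\mathbf X}]^T\mathbf Y$ in the fixed-X case). Hence

$$
\sigma_{\mathcal H_0}\text{ is uniform given }(D,\mathcal H_0,\sigma_{\mathcal H_1}).\tag{1}
$$

A *feature statistic* has the form $W_j=\sigma_jw_j(D)$ (SF, Propositions 3.1–3.2). The knockoff filter at level $q$ discovers $\{j:W_j\ge T\}$. Here $T$ is the smallest nonzero magnitude $t$ with $1+\#\{W_j\le -t\}\le q\,\#\{W_j\ge t\}$, or $\infty$ if there is none.

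### 1.2 Theoretical problem statement

The analyst specifies a Bayesian model $P^\pi$. We evaluate power under an arbitrary law $Q$ satisfying (1). Thus $Q$ may be $P^\pi$, another Bayesian model, or the true frequentist law. Define

$$
s=\mathbb E_Q|\mathcal H_1|,\qquad \kappa=\mathbb E_Q\,\mathrm{KL}\big(Q(\sigma\in\cdot\mid D)\,\big\|\,P^\pi(\sigma\in\cdot\mid D)\big).
$$

By the chain rule, $\kappa$ is at most the divergence between the two laws of the data. For example, if $Q$ is a component of $P^\pi$ with weight $\omega$, then $\kappa\le\log(1/\omega)$.

We seek an explicit procedure, built from $P^\pi$ alone, that makes nearly as many discoveries under $Q$ as a competitor who knows $Q$.

### 1.3 Contribution and overview of results

The main theorem of SF (their Theorem 3.2) takes $Q=P^\pi$. It assumes that the conditional covariances of the MLR signs decay exponentially, that $s\gg\log^5p$, and that limiting powers exist. For all but countably many $q$, it concludes that MLR statistics lose only $o(s)$ expected discoveries to any feature statistic.

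We obtain a stronger conclusion by changing the statistic and the threshold. Theorem 3.5 and Corollary 3.6 give four improvements.

1. **No dependence condition.** When $Q=P^\pi$, asymptotic optimality needs only $s\to\infty$, and the dimension is unrestricted. With a small amount of randomization it holds at every $q$.
2. **A finite-sample rate.** When $Q=P^\pi$, the loss to any feature statistic is $O(\sqrt{s\log s})$.
3. **Optimality under the true law.** Misspecification adds $O(\sqrt{s\kappa})$, so the same procedure matches the oracle whenever $\kappa=o(s)$. Proposition 3.7 gives a lower bound of the same order.
4. **More competitors.** The loss remains $o(s)$ against all *balanced* procedures (Definition 3.1), which include adaptive knockoffs. Proposition 2.1 shows that no feature statistic has this property.

### 1.4 Related literature

Optimality results for knockoffs begin with oracles. Katsevich and Ramdas (2020a) show that an unmasked likelihood statistic is best for a single sign, and Li and Fithian (2021) find the optimal fixed-X oracle. SF give a usable Bayesian statistic, and we keep their principle of ranking guesses by posterior confidence. Guo, Lin and Liu (2026) prove a related result for data splitting under short-range dependence. Chao and Fithian (2021) find the optimal unmasking order for independent signs. We know of no earlier power guarantee of this kind under arbitrary dependence.

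Learning from unmasked signs is an established idea. It underlies AdaPT (Lei and Fithian, 2018) and adaptive knockoffs (Ren and Candès, 2023). Duan, Ramdas and Wasserman (2020) guess masked labels sequentially to test a global null. Duan, Wasserman and Ramdas (2021) cross-fit masked labels over two folds. Our error bound is simultaneous along a path, as in Katsevich and Ramdas (2020b).

The proofs use two known ideas from other fields. First, sequential Bayesian forecasts are calibrated under any dependence (Dawid, 1982), and their cumulative error obeys the relative entropy chain rule. Second, random conditioning removes correlations (Montanari, 2008; Austin, 2020). Lemma B.2 is a version of the second idea, based on the area identity of Ashikhmin, Kramer and ten Brink (2004).

### 1.5 Notation and outline

**Notation.** We write $[p]=\{1,\dots,p\}$, $\sigma_{-A}=\sigma_{[p]\setminus A}$, $x_+=\max(x,0)$ and $\mathrm{FDP}(S)=|S\cap\mathcal H_0|/(1\vee|S|)$. The letter $C$ denotes absolute constants. Expectations are under $Q$ unless indicated.

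**Outline.** Section 2 gives a motivating example. Section 3 defines the method and states the results. Section 4 discusses computation, and Section 5 lists limitations. Proofs are in the appendices.

## 2 Intuition and motivation from an equicorrelated design

A feature statistic must guess every $\sigma_j$ from $D$ alone. This is wasteful when $D$ says little about individual signs but much about their relationships.

For example, let $p$ be even and $n=2p$. Let $G_0,\xi_1,\dots,\xi_p,\varepsilon$ be independent $\mathcal N(0,I_n)$ vectors, and let the $\beta_i$ be independent fair signs. Define $P^\pi$ by

$$
\mathbf X_j=G_0+\xi_j,\qquad \widetilde{\mathbf X}_j=G_0-\xi_j,\qquad \mathbf Y=\sum_{i=1}^{p/2}\beta_i(\mathbf X_{2i-1}-\mathbf X_{2i})+\varepsilon.\tag{2}
$$

These are the standard SDP knockoffs for correlation $1/2$, whose degeneracy was identified by Spector and Janson (2022). The masked data nearly determine each product $\sigma_{2i-1}\sigma_{2i}$, but leave each sign uniform.

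**Proposition 2.1.** *Fix $q\in(0,1)$ and take $Q=P^\pi$ as in (2).*

*(i) Given $D$, signs in different pairs are uncorrelated, so SF's local dependence condition holds.*

*(ii) Every feature statistic makes at most $C_q$ expected discoveries, where $C_q$ depends only on $q$.*

*(iii) The SMLR set $\widehat S(q-1/M)$ of Section 3.2, with $M=p$, makes $(1-o(1))p$ expected discoveries, all of them true.*

## 3 Sequential masked likelihood ratio statistics

Section 3.1 defines the competitors and Section 3.2 defines our procedure. Section 3.3 states the power guarantee, and Section 3.4 gives a lower bound.

### 3.1 Knockoff methods as balanced procedures

A *signed procedure* is a map $z=z(D,\sigma)\in\{-1,0,1\}^p$. Entries $+1$ are discoveries, and entries $-1$ are knockoff wins counted against them. Let $R$ and $N$ be their numbers. The procedure has *level $q$* if $N\le qR$ always. The knockoff filter is the case $z_j=\operatorname{sign}(W_j)\mathbb 1\{|W_j|\ge T\}$.

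Counting knockoff wins makes sense when wins and losses nearly cancel on any set of nulls. This is all that we require of a competitor.

**Definition 3.1.** Let $v\ge1$ and $b\ge0$. A signed procedure is *$(v,b)$-balanced* if, for every $B\subset[p]$, every value of $(D,\sigma_{-B})$ and every $\lambda>0$,

$$
2^{-|B|}\sum_{\sigma_B}\exp\Big(\lambda\sum_{j\in B}z_j-v\lambda^2\sum_{j\in B}|z_j|\Big)\le e^b.
$$

**Lemma 3.2.** *The following procedures are $(1,\log2)$-balanced.*

*(i) The knockoff filter with any feature statistic.*

*(ii) Any adaptive knockoff filter. Such a filter starts from a feature statistic, removes features one at a time, and reports the signs left when it stops. Each removal may depend on $D$, the removed signs and the number of positive signs remaining.*

*(iii) Any procedure that repeatedly chooses a feature, guesses its $\sigma_j$ and unmasks it, using $D$ and the signs unmasked so far. It reports the outcomes of an initial or final segment of its guesses.*

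*Moreover, choosing among $L$ $(v,b)$-balanced procedures after seeing all the data gives a $(v,b+\log L)$-balanced procedure.*

### 3.2 Introducing SMLR statistics

Fix an integer $M\ge2$, for instance $M=p$. Let $\mathcal K=\{1,2,4,\dots\}\cap[M]$, and draw independent $U_1,\dots,U_p\sim\mathrm{Unif}(0,1]$. For $K\in\mathcal K$, assign feature $j$ to fold $\lceil KU_j\rceil$. If $A$ is that fold, let

$$
I_j^K=([p]\setminus A)\cup\{i\in A:i<j\}.
$$

These are the features that are unmasked when we score $j$.

**Definition 3.3.** The SMLR statistics are

$$
\mathrm{SMLR}_j^K=\log\frac{1+\sigma_jm_j^K}{1-\sigma_jm_j^K},\qquad m_j^K=\mathbb E_{P^\pi}\big[\sigma_j\mid D,\sigma_{I_j^K}\big].
$$

The folds are held fixed in this expectation. We set $m_j^K=0$ if the observed $\sigma_{I_j^K}$ has probability zero given $D$.

Replacing $I_j^K$ by the empty set gives SF's statistic. In our statistic, magnitudes depend on other signs, so the knockoff threshold needs a correction. The filter has three steps.

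1. **Guess.** Let $g_j^K=1$ if $m_j^K\ge0$, and $g_j^K=-1$ otherwise. Record the outcome $Z_j^K=g_j^K\sigma_j$.
2. **Rank.** Sort the features by decreasing rounded confidence $c_j^K=\min(\lfloor M|m_j^K|\rfloor,M-1)$, with ties in increasing order of index. Let $T_{K,k}$ be the first $k$ features, and let $S_{K,k}=\{j\in T_{K,k}:Z_j^K=1\}$.
3. **Select.** With $\ell(k)=3\log(2Mk)$, put
$$
\overline{\mathrm{FDP}}_{K,k}=\frac{k-|S_{K,k}|+\sqrt{2Kk\,\ell(k)}}{|S_{K,k}|}.
$$
For $\alpha\in(0,1]$, let $\widehat S(\alpha)$ be a largest $S_{K,k}$ with $\overline{\mathrm{FDP}}_{K,k}\le\alpha$, or the empty set if there is none.

Power can jump as a function of the level, which is why SF exclude countably many $q$. A randomized version covers these levels. Suppose $M>1/q$, put $q_0=q-1/M$, and choose a tolerance $0<\eta\le\min(q,1-q)$. Let $\widehat\alpha$ maximize $|\widehat S(\alpha)|/\alpha$ over $[q_0,q+\eta]$. Define $\widetilde S$ to be $\widehat S(\widehat\alpha)$ with probability $q_0/\widehat\alpha$, and empty otherwise. The chance of discarding the set is at most $(\eta+1/M)/q$.

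**Theorem 3.4.** *Under any law satisfying (1), and for any $P^\pi$,*

$$
\mathbb P\big(\mathrm{FDP}(\widehat S(\alpha))\le\alpha\text{ for all }\alpha\in(0,1]\big)\ge1-1/M.
$$

*Both $\widehat S(q_0)$ and $\widetilde S$ have FDR at most $q$. Also, $\mathbb P(\mathrm{FDP}(\widetilde S)>q+\eta)\le1/M$.*

The last bound shows that $\widetilde S$ does not gain discoveries by occasionally reporting a set full of nulls.

### 3.3 SMLR statistics are optimal under arbitrary dependence

**Theorem 3.5.** *Let $Q$ satisfy (1), and let $q\in(0,1)$. Let $z$ be a signed procedure of level $q$ with $R$ discoveries, and suppose $r:=\mathbb E_QR\le M^2$. Put $\Lambda=\kappa+\log M$ and define $\mathcal E$ as follows.*

*(a) If $z$ is the knockoff filter with any feature statistic, let*
$$\mathcal E=C\sqrt{r\Lambda}.$$

*(b) If $z$ is $(v,b)$-balanced, let*
$$\mathcal E=C\min_{J\in\mathbb N,\ 1\le J\le\log_2M}\sqrt{vr\Big(\frac sJ+2^J(b+\Lambda)\Big)}.$$

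*In either case there is a random variable $\Delta\ge0$ with $\mathbb E_Q\Delta\le\mathcal E$ such that*

$$
\big|\widehat S(q+3\Delta/R)\big|\ge R-\Delta\quad\text{whenever }R>0\text{ and }q+3\Delta/R\le1.\tag{3}
$$

*Furthermore, for $0<\eta\le\min(q,1-q)$ and $M>1/q$,*

$$
\mathbb E_Q|\widehat S(q+\eta)|\ge r-\frac{3\mathcal E}\eta,\qquad \mathbb E_Q|\widetilde S|\ge r-\frac{5\mathcal E}\eta.\tag{4}
$$

The condition $r\le M^2$ is automatic if $M\ge\sqrt p$. Also, $r=O(s+vb)$ at fixed $q$ by Lemma B.1, so $M$ need not grow with $p$.

For example, fix $q,\eta,v,b$, and take $Q=P^\pi$ and $M=\lceil s\rceil$. Then $\widetilde S$ has FDR at most $q$. It loses $O(\sqrt{s\log s})$ discoveries to the best feature statistic and $O(s/\sqrt{\log s})$ to the best balanced procedure, uniformly over all models and dimensions.

**Corollary 3.6.** *Consider any sequence of problems with $s_n\to\infty$ and $\kappa_n=o(s_n)$. Choose $M_n\ge s_n$ with $\log M_n=o(s_n)$.*

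*(i) Fix any $q\in(0,1)$, $v\ge1$ and $b_n=o(s_n)$. If $\eta$ is fixed or tends to zero slowly enough, then*
$$\mathbb E|\widetilde S|\ge\sup_z\mathbb ER-o(s_n),$$
*where the supremum is over all $(v,b_n)$-balanced procedures of level $q$.*

*(ii) Let $R_n(q)$ count the discoveries of any sequence of feature statistics at level $q$. For all but countably many $q$,*
$$\liminf_n\frac{\mathbb E|\widehat S(q-1/M_n)|}{s_n}\ge\liminf_n\frac{\mathbb ER_n(q)}{s_n}.$$

With $Q=P^\pi$, part (ii) is SF's conclusion for the SMLR filter, assuming only $s_n\to\infty$.

### 3.4 The cost of misspecification is sharp

No method with a simultaneous FDP guarantee can improve the term $\sqrt{r\kappa}$ in (3).

**Proposition 3.7.** *Fix $q\in(0,1)$ and an integer $d\ge1$. Let $h=\lceil2qd/(1-q)\rceil$, and suppose $16\le\kappa_0\le h$. There are a model-X problem, a model $P^\pi$ and a finite family of laws with $\kappa\le\kappa_0$ for which the following holds.*

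*Let $S(\cdot)$ be any method such that, under every law of $\mathbf Y\mid\mathbf X$, the event $\{\mathrm{FDP}(S(\alpha))\le\alpha\text{ for all }\alpha\}$ has probability at least $1/2$. Then there are a law $Q$ in the family and a feature statistic with $r\ge d/2$ such that any $\Delta\ge0$ satisfying (3) for $S$ obeys*
$$\mathbb E_Q\Delta\ge\frac{(1-q)\sqrt q}{48}\sqrt{r\kappa_0}.$$

## 4 Computing SMLR statistics

Computing $m_j^K$ is an MLR computation with the features in $I_j^K$ held at their observed values. One can use SF's Gibbs sampler with those coordinates frozen. At most $p(1+\log_2M)$ runs are needed, and there is no search over orderings or unmasking policies.

Suppose that we use approximations $\widehat m_j^K\in[-1,1]$ depending only on $D$, $U$, $\sigma_{I_j^K}$ and independent noise. The proof of Theorem 3.4 is unchanged after conditioning on that noise. In Theorem 3.5 only the bound (6) below changes, and $\mathcal E$ increases by at most

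$$
C\Big(r\max_K\mathbb E\sum_j(\widehat m_j^K-m_j^K)^2\Big)^{1/2}.
$$

## 5 Discussion

Sequential unmasking gives an optimality theorem for knockoffs without a dependence condition. Several questions remain.

- Like SF's main theorem, ours counts discoveries. We do not extend their separate result on true discoveries.
- We do not know whether the rate $s/\sqrt{\log s}$ against balanced procedures is sharp.
- The threshold correction is conservative for small discovery sets, and the method costs more to compute than MLR. We have not optimized constants or run experiments.

## References

- Ashikhmin, A., Kramer, G. and ten Brink, S. (2004). Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory* 50.
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.
- Barber, R. F. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
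- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold. *JRSS B* 80.
- Chao, P. and Fithian, W. (2021). AdaPT-GMM. arXiv:2106.15812.
- Dawid, A. P. (1982). The well-calibrated Bayesian. *JASA* 77.
- Duan, B., Ramdas, A. and Wasserman, L. (2020). Interactive rank testing by betting. arXiv:2009.05892.
- Duan, B., Wasserman, L. and Ramdas, A. (2021). Interactive identification of individuals with positive treatment effect while controlling false discoveries. arXiv:2102.10778.
- Guo, Y., Lin, B. and Liu, J. S. (2026). PRADAS: prior-assisted data splitting for false discovery rate control. arXiv:2604.19517.
- Katsevich, E. and Ramdas, A. (2020a). On the power of conditional independence testing under model-X. arXiv:2005.05506.
- Katsevich, E. and Ramdas, A. (2020b). Simultaneous high-probability bounds on the false discovery proportion in structured, regression, and online settings. arXiv:1803.06790.
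- Lei, L. and Fithian, W. (2018). AdaPT. *JRSS B* 80.
- Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Ren, Z. and Candès, E. (2023). Knockoffs with side information. arXiv:2001.07835.
- Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766. Numbering follows the 2024 revision.
- Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50.

## Appendix A: Main proofs

We use three standard inequalities.

- **Azuma–Hoeffding.** Consider martingale differences with conditional ranges of length at most 2. The sum of at most $t$ predictably selected terms exceeds $\sqrt{2tx}$ with probability at most $e^{-x}$.
- **Pinsker.** Two laws on $\{\pm1\}$ with means $a,a'$ satisfy $(a-a')^2\le2\,\mathrm{KL}$.
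- **Change of measure.** $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\Pi)+\log\mathbb E_\Pi e^F$.

### A.1 Proof of Theorem 3.4

**Lemma A.1.** *Given $U$, suppose that for each $K$ and each fold $A$, the sequence $(\zeta_j^K)_{j\in A}$ consists of martingale differences in increasing order of $j$. Suppose that their conditional ranges have length at most 2, and that $c_j^K$ is predictable. The filtration may depend on $K$ and $A$. Then there is $G\ge0$ with $\mathbb P(G>x)\le e^{-x}/M$ for all $x\ge0$ such that*

$$
\sum_{j\in T_{K,k}}\zeta_j^K\le\sqrt{2Kk(\ell(k)+G)}\quad\text{for all }K,k.
$$

*Proof.* Fix $U$, $K$, a fold $A$ and $1\le t\le|A|$. For $c\in\{0,\dots,M-1\}$ and $i\in[t]$, consider the following rule. Scan $A$ in increasing order, taking every $j$ with $c_j^K>c$ and the first $i$ indices with $c_j^K=c$. Stop once $t$ indices have been taken.

Each of these $Mt$ rules is predictable, and on every outcome one of them selects the $t$ highest-ranked members of $A$. So the sum over those members exceeds $\sqrt{2t(\ell(t)+x)}$ with probability at most $Mt\,e^{-x}(2Mt)^{-3}$.

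Let $G$ be the least $x\ge0$ for which no such exceedance occurs, over all $K$, $A$ and $t$. There are fewer than $2M$ folds in total, so

$$
\mathbb P(G>x)\le2M\sum_{t\ge1}\frac{Mt\,e^{-x}}{(2Mt)^3}\le\frac{e^{-x}}M.
$$

Finally, $T_{K,k}\cap A$ consists of the $t_A$ highest-ranked members of $A$, where $\sum_At_A=k$. Sum over folds, using $\ell(t_A)\le\ell(k)$ and $\sum_A\sqrt{t_A}\le\sqrt{Kk}$. ∎

*Proof of Theorem 3.4.* Take $\zeta_j^K=Z_j^K\mathbb 1\{j\in\mathcal H_0\}$. Let the past at step $j$ be generated by $(D,U,\mathcal H_0,\sigma_{\mathcal H_1},\sigma_{I_j^K})$. By (1), Lemma A.1 applies.

On $\{G=0\}$, the number of nulls in $S_{K,k}$ is at most $k-|S_{K,k}|+\sqrt{2Kk\ell(k)}$. This proves the simultaneous bound, and with it the FDR bound for $\widehat S(q_0)$ and the tail bound for $\widetilde S$.

On the same event, averaging $\mathrm{FDP}(\widetilde S)$ over the final coin gives at most $(q_0/\widehat\alpha)\widehat\alpha=q_0$. Hence $\widetilde S$ has FDR at most $q_0+1/M=q$. ∎

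### A.2 Proof of Theorem 3.5

**Main idea.** Our $k$ most confident guesses have nearly the largest forecast success among all sets of $k$ guesses. Their realized success is close to the forecast because the errors are martingale differences. It remains to bound how far the competitor can exceed its own forecast success.

**Notation.** Fix a deterministic $K\in\mathcal K$, to be chosen later, and drop it from superscripts. Let $k=R+N\le2R$ and $f_j=z_j\sigma_j$. Define

$$
m_j^*=\mathbb E_Q[\sigma_j\mid D,U,\sigma_{I_j}],\qquad \Xi=\sum_j(m_j-m_j^*)^2,\qquad \Omega=\sum_jf_j(\sigma_j-m_j^*).
$$

Apply Lemma A.1 to $\zeta_j=g_j(m_j^*-\sigma_j)$, with past generated by $(D,U,\sigma_{I_j})$. The resulting $G$ has $\mathbb EG\le1$. Set $\Delta=0$ if $k=0$, and otherwise

$$
\Delta=\Omega_++2\sqrt{k\Xi}+\frac kM+\sqrt{2Kk(\ell(k)+G)}.\tag{5}
$$

**Step 1: Comparing the guesses.** Suppose $k>0$, and let $T=T_{K,k}$. The vector $f$ has exactly $k$ nonzero entries, and $c_j/M\le|m_j|\le(c_j+1)/M$. Therefore

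$$
\sum_jf_jm_j\le\sum_{j\in T}g_jm_j+\frac kM.
$$

Applying Cauchy–Schwarz twice and then Lemma A.1 gives

$$
R-N=\Omega+\sum_jf_jm_j^*\le\Omega+2\sqrt{k\Xi}+\frac kM+\sum_{j\in T}g_jm_j^*\le\Delta+\sum_{j\in T}Z_j.
$$

Since $\sum_{j\in T}Z_j=2|S_{K,k}|-k$ and $R-N=2R-k$, we obtain

$$
|S_{K,k}|\ge R-\Delta,\qquad k-|S_{K,k}|\le N+\Delta.
$$

**Step 2: Passing the threshold.** Suppose $R>0$ and $\alpha:=q+3\Delta/R\le1$. Then $\Delta<R$. Since $N\le qR$ and $\sqrt{2Kk\ell(k)}\le\Delta$,

$$
\overline{\mathrm{FDP}}_{K,k}\le\frac{qR+2\Delta}{R-\Delta}\le\alpha.
$$

The last inequality holds because $\alpha(R-\Delta)=qR+(3-\alpha)\Delta$. This proves (3).

If $R>0$ and $3\Delta\le\eta R$, then (3) gives $|\widehat S(q+\eta)|\ge R-\Delta$. In this case the mean of $|\widetilde S|$ over the final coin is at least

$$
\frac{q_0(R-\Delta)}{q+3\Delta/R}=R\,\frac{(1-\frac1{qM})(1-\frac\Delta R)}{1+\frac{3\Delta}{qR}}\ge R-\frac R{qM}-\Delta-\frac{3\Delta}q\ge R-\frac{5\Delta}q,
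$$

where we used $R/M\le\Delta$. In the remaining case, $R-3\Delta/\eta\le0$. Thus (4) follows once we show $\mathbb E\Delta\le\mathcal E$. For this we may assume $\kappa<\infty$.

**Step 3: The cost of misspecification.** Fix $U$ and a fold $A$. Expand $\kappa$ by the chain rule, revealing $\sigma_{-A}$ first and then $\sigma_A$ in increasing order. By Pinsker's inequality, the term for $j\in A$ is at least $\frac12\mathbb E(m_j-m_j^*)^2$. Summing over folds gives

$$
\mathbb E\Xi\le2K\kappa.\tag{6}
$$

Since $r\le M^2$, we have $r/M\le\sqrt r$. Jensen's inequality also gives $\mathbb E\ell(k\vee1)\le3\log(6M^3)\le18\log M$. Applying Cauchy–Schwarz to (5), we get

$$
\mathbb E\Delta\le\mathbb E\Omega_++C\sqrt{Kr\Lambda}.\tag{7}
$$

**Step 4: Feature statistics.** Take $K=1$, so that $I_j=[j-1]$. Let $L_t$ index the $t$ largest nonzero values of $|w_j(D)|$, with ties broken by index. Put

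$$
\Omega_t=\sum_{j\in L_t}\operatorname{sign}(w_j(D))(\sigma_j-m_j^*).
$$

Then $\Omega=\Omega_k$. Since $L_t$ is $D$-measurable, $\Omega_t$ is a sum of $t$ martingale differences. By Azuma–Hoeffding and a union bound, $\Omega_t\le\sqrt{2t(\ell(t)+G')}$ for all $t$, where $G'\ge0$ and $\mathbb P(G'>x)\le e^{-x}$. Hence $\mathbb E\Omega_+\le C\sqrt{r\log M}$. Together with (7), this proves part (a).

**Step 5: Balanced procedures.** Now $f_j$ may depend on all of $\sigma$, so we need a different argument. For a fold $A$, condition on $(D,U,\sigma_{-A})$. Let $\nu_A$ be the conditional law of $\sigma_A$ under $Q$. Let $\Pi_A$ be the product of its marginals, and let $m_j^\circ$ denote their means. Define

$$
\tau_K=\mathbb E\sum_A\mathrm{KL}(\nu_A\|\Pi_A),\qquad \Omega_A^\circ=\sum_{j\in A}z_j(1-\sigma_jm_j^\circ),\qquad k_A=\sum_{j\in A}|z_j|.
$$

We have

$$
\Omega=\sum_A\Omega_A^\circ+\sum_jf_j(m_j^\circ-m_j^*).
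$$

The chain rule and Pinsker's inequality give $\mathbb E\sum_j(m_j^\circ-m_j^*)^2\le2\tau_K$. So the second sum has mean absolute value at most $2\sqrt{r\tau_K}$.

To bound the first sum, draw $\sigma_A$ and $\sigma_A'$ independently from $\Pi_A$, and let $B=\{j\in A:\sigma_j\ne\sigma_j'\}$. The pairs $(\sigma_j,\sigma_j')$ are independent, and each takes the values $(1,-1)$ and $(-1,1)$ with equal probability. Thus $\sigma_B$ is uniform given $(B,\sigma_{A\setminus B})$. Definition 3.1 and the bound $\sum_{j\in B}|z_j|\le k_A$ yield

$$
\mathbb E_{\Pi_A\otimes\Pi_A}\exp\Big(\lambda\sum_{j\in B}z_j-v\lambda^2k_A\Big)\le e^b.
$$

Given $\sigma_A$, index $j$ belongs to $B$ with probability $(1-\sigma_jm_j^\circ)/2$. Jensen's inequality over $\sigma_A'$ therefore gives

$$
\mathbb E_{\Pi_A}e^{F_A}\le e^b,\qquad F_A:=\frac\lambda2\Omega_A^\circ-v\lambda^2k_A.
$$

Since $e^{x_+}\le1+e^x$, a change of measure gives $\mathbb E_{\nu_A}(F_A)_+\le\mathrm{KL}(\nu_A\|\Pi_A)+b+1$. Summing over folds and taking expectations under $Q$,

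$$
\mathbb E\Big(\sum_A\Omega_A^\circ\Big)_+\le4v\lambda r+\frac2\lambda\big(\tau_K+K(b+1)\big).
$$

Optimize over $\lambda$ and substitute into (7). Since $v\ge1$ and $\Lambda\ge\log2$,

$$
\mathbb E\Delta\le C\sqrt{vr\big(\tau_K+K(b+\Lambda)\big)}.
$$

By Lemma B.2, some $K\in\{1,2,4,\dots,2^{J-1}\}$ has $\tau_K\le2s/J$. Choosing this $K$ for the minimizing $J$ proves part (b). ∎

### A.3 Proof of Corollary 3.6

Lemma B.1 gives $r=O(s_n)$ uniformly over the competitors, so eventually $r\le M_n^2$. Since $b_n+\Lambda_n=o(s_n)$, we can choose $J_n\to\infty$ with $2^{J_n}(b_n+\Lambda_n)=o(s_n)$. Then $2^{J_n}\le M_n$ eventually, and $\mathcal E=o(s_n)$ uniformly. Part (i) follows from (4).

For (ii), put $\Gamma(q)=\liminf_n\mathbb ER_n(q)/s_n$. Given $q'<q$, choose an admissible $\eta$ with $q'+\eta<q$. Eventually $|\widehat S(q-1/M_n)|\ge|\widehat S(q'+\eta)|$. By (4) at level $q'$, the left side of (ii) is at least $\Gamma(q')$. Now let $q'\uparrow q$. The function $\Gamma$ is finite and nondecreasing, so it has at most countably many discontinuities. ∎

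### A.4 Proof of Proposition 2.1

Negating $(\xi_{2i-1},\xi_{2i},\beta_i)$ preserves the joint law and leaves $D$ unchanged. It flips exactly the two signs in pair $i$. Hence, given $D$, the law of $\sigma$ is unchanged when its pairs are multiplied by independent fair signs $\epsilon_i$. This proves (i).

For (ii), consider the sum of the signs of the $k$ largest nonzero statistics in absolute value. It has the law of $\sum_ia_i\epsilon_i$, where $a$ is independent of $\epsilon$, $|a_i|\le2$ and $\sum_i|a_i|\le k$. If the threshold retains $k$ statistics, this sum is at least $\rho k$, where $\rho=(1-q)/(1+q)$. Since $\sum_ia_i^2\le2k$, Hoeffding's inequality gives

$$
\mathbb ER\le\sum_{k\ge1}ke^{-\rho^2k/4}=:C_q.
$$

For (iii), regress $\mathbf Y$ on the columns $\xi_j=(\mathbf X_j-\widetilde{\mathbf X}_j)/2$. The true coefficients are $\gamma_{2i-1}=\beta_i=-\gamma_{2i}$. Each least-squares error $\widehat\gamma_j-\gamma_j$ is a standard normal divided by the square root of an independent $\chi^2_{p+1}$ variable. By a union bound, all estimated signs are correct with probability tending to one.

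Define $z\equiv1$ if $\widehat\gamma_{2i-1}\widehat\gamma_{2i}<0$ for every $i$, and $z\equiv0$ otherwise. Then $N=0$ and $r=(1-o(1))p$.

Flipping $\sigma_j$ negates $\widehat\gamma_j$ and changes no other coefficient. A set $B$ meets at least $|B|/2$ pairs. So when $\sigma_B$ is uniform, $z\equiv1$ has probability at most $2^{-|B|/2}$. Since $\lambda-\lambda^2\le1/4$, the average in Definition 3.1 with $v=1$ is at most $1+(2^{-1/2}e^{1/4})^{|B|}\le2$. Thus $z$ is $(1,\log2)$-balanced.

Apply Theorem 3.5(b) at level $q/2$, with $\eta=q/4$, $s=M=p$ and $\kappa=0$. Here $\mathcal E=o(p)$, which proves (iii). ∎

### A.5 Proof of Proposition 3.7

Let $p=d+h$ and $\gamma=\sqrt{\kappa_0/h}$. Take one observation with $X$ uniform on $\{\pm1\}^p$ and knockoff $\widetilde X=-X$. The response is a real number encoding the vector $(Y_j)=(X_j\epsilon_j)$, where the $\epsilon_j$ are independent signs, independent of $X$. Then $D$ is equivalent to $Y$, and $\sigma=X$.

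Let $a\in\{\pm1\}^p$ have $a_j=1$ for $j\le d$. Under $Q_a$, set $\epsilon_j=1$ for $j\le d$, and let $\epsilon_j$ have mean $\gamma a_j$ for $j>d$. Let $P^\pi$ be the uniform mixture of the $Q_a$. Its law of the data equals the law $P_0$ under which the last $h$ signs $\epsilon_j$ are fair. Bounding relative entropy by $\chi^2$ divergence coordinatewise gives $\kappa\le h\gamma^2=\kappa_0$ for every $Q_a$.

Under $P_0$, only $d$ features are non-null. So the event

$$
\mathcal A=\{(1-\alpha)|S(\alpha)|\le d\text{ for all }\alpha\}
$$

has $P_0$-probability at least $1/2$. Fix $a$ with $Q_a(\mathcal A)\ge1/2$.

Use the feature statistic $W_j=a_jX_jY_j$, and let $\Sigma=\sum_{j>d}W_j$. By Hoeffding's inequality, the event $\mathcal B=\{\Sigma\ge\sqrt{\kappa_0h}/2\}$ has $Q_a$-probability at least $1-e^{-2}$. On $\mathcal B$ we have $\Sigma\ge8$. Since $qd\le(1-q)h/2\le qd+1/2$, the filter then retains all $p$ statistics. Hence $R=d+(h+\Sigma)/2$, and

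$$
(1-q)R-d\ge(1-q)\sqrt{\kappa_0h}/4.
$$

On $\mathcal A\cap\mathcal B$, we claim that $4\Delta\ge(1-q)R-d$. This is immediate if $\alpha=q+3\Delta/R$ exceeds 1. Otherwise (3) gives

$$
d\ge(1-\alpha)(R-\Delta)\ge(1-q)R-4\Delta.
$$

Since $Q_a(\mathcal A\cap\mathcal B)\ge1/3$, we get $\mathbb E\Delta\ge(1-q)\sqrt{\kappa_0h}/48$. The result follows from $d/2\le r\le d+h\le h/q$. ∎

## Appendix B: Technical proofs

### B.1 Properties of balanced procedures

*Proof of Lemma 3.2.* Let $V_t$ be a simple symmetric random walk. The process $\exp(2\lambda V_t-2\lambda^2t)$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P(\sup_te^{\lambda V_t-\lambda^2t}>y)\le y^{-2}$ for $y\ge1$. Therefore

$$
\mathbb E\sup_te^{\lambda V_t-\lambda^2t}\le2.\tag{8}
$$

Fix $B$, $D$ and $\sigma_{-B}$, and let $\sigma_B$ be uniform. Extend each procedure's order until all features have been visited.

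In (iii), the outcomes of the guesses in $B$, listed as they are made, are independent fair signs. The list has fixed length $|B|$, so its reversal has the same law. The reported outcomes in $B$ form an initial segment of the list or of its reversal, and (8) applies.

In (ii), first drop from $B$ the indices with $w_j(D)=0$. Condition on the number of positive signs in $B$. At each step, the arrangement of the unremoved signs in $B$ is uniform given the past. So the signs, listed in order of removal, form a uniformly random arrangement. Without the conditioning, they are independent fair signs. The reported signs form a final segment, and (8) applies again.

Case (i) is the special case of (ii) that removes features by increasing magnitude. For the last claim, bound the exponential for the chosen procedure by the sum over all $L$ procedures. ∎

**Lemma B.1.** *Under (1), a $(v,b)$-balanced procedure of level $q$ satisfies*
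$$r\le\frac{2s}{1-q}+\frac{8vb}{(1-q)^2}.$$

*Proof.* Condition on $(D,\mathcal H_0,\sigma_{\mathcal H_1})$ and take $B=\mathcal H_0$ in Definition 3.1. We have $\sum_{j\in B}z_j\ge(1-q)R-|\mathcal H_1|$ and $\sum_{j\in B}|z_j|\le2R$. Jensen's inequality gives $(1-q)r-s\le b/\lambda+2v\lambda r$. Take $\lambda=(1-q)/(4v)$. ∎

### B.2 Dependence within folds is small at some scale

**Lemma B.2.** *Under (1), $\sum_{i\ge0}\tau_{2^i}\le2s\log2$.*

*Proof.* Let $E_t=\{i:U_i>t\}$, and define

$$
\phi(t)=\sum_{j=1}^p\mathbb E_U\,H\big(\sigma_j\mid D,\sigma_{E_t\setminus\{j\}}\big).
$$

Here $H$ is conditional entropy under $Q$, computed with the index set held fixed. The function $\phi$ is nondecreasing, and $\phi(1)\le p\log2$. By (1),

$$
H(\sigma_j\mid D,\sigma_{-j})\ge H(\sigma_j\mid D,\sigma_{-j},\mathcal H_0)\ge Q(j\in\mathcal H_0)\log2.
$$

Hence $\phi(1)-\phi(0)\le s\log2$.

All $K$ folds have the same law, so consider $A=\{j:U_j\le1/K\}$. Independence of the $U_j$ gives

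$$
\mathbb E_U\sum_{j\in A}H(\sigma_j\mid D,\sigma_{-A})=\frac{\phi(1/K)}K.
$$

The chain rule, applied in decreasing order of $U_j$, gives

$$
\mathbb E_UH(\sigma_A\mid D,\sigma_{-A})=\int_0^{1/K}\phi(t)\,dt.
$$

The difference of these two quantities is $\mathbb E\,\mathrm{KL}(\nu_A\|\Pi_A)$. Therefore

$$
\tau_K=\int_0^1\big[\phi(1/K)-\phi(u/K)\big]\,du.
$$

For an integer $a\ge1$ and $u\in(2^{-a},2^{1-a}]$, monotonicity and telescoping give

$$
\sum_{i\ge0}\big[\phi(2^{-i})-\phi(u2^{-i})\big]\le\sum_{i\ge0}\big[\phi(2^{-i})-\phi(2^{-i-a})\big]\le a\,s\log2.
$$

Integrate over $u$ and use $\sum_{a\ge1}a2^{-a}=2$. ∎
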